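# Liveness Synthesis for Recursive Programs: Matching Bounds in the Size of the Specification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liveness synthesis for recursive programs amounts to solving an ω-context-free game, given by a grammar $G$ and a non-deterministic Büchi automaton with $n$ states. Meyer, Muskalla, and Neumann solve these games in time doubly exponential in $n$ and exponential in $|G|$. A combination of known techniques gives $2^{n^{O(1)}(n!)^2}\cdot|G|^{O(1)}$. For deterministic algorithms that are polynomial in the grammar, we determine the optimal exponent up to a factor polynomial in $n$. It is the maximal size $w(n)$ of an antichain of tight rankings in a lexicographic order. The winner and a winning strategy can be computed in time $2^{O(n^6w(n))}\cdot|G|^{O(1)}$, and unconditionally the winner cannot be decided in time $2^{O(w(n)/n^{10})}\cdot|G|^{O(1)}$. We show that $w(n)=((\gamma+o(1))n)^n$ for a constant $\gamma$ with $0.524<\gamma<0.531$.

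## 1 Introduction

In the language-theoretic approach to synthesis, a recursive program is modeled by a context-free grammar $G$ whose non-terminals are divided between two players. Prover wants the derived computation to satisfy a specification, and refuter wants to violate it. For liveness, the specification is a non-deterministic Büchi automaton $A$ with $n$ states. Meyer, Muskalla, and Neumann [14] call the task of solving this game the *liveness synthesis problem (LSP)*. They show that it is $\mathsf{2EXPTIME}$-complete and decide it in time $O(2^{2^{n^{c_1}}}\cdot 2^{|G|^{c_2}})$ for constants $c_1,c_2$.

Programs tend to be much larger than specifications, so one would like a running time of the form $2^{e(n)}\cdot|G|^{O(1)}$ with $e(n)$ as small as possible. Known results yield a bound of this form. One determinizes $A$ [17, 20], applies Walukiewicz's reduction for pushdown games [22], and solves the resulting parity game with the algorithm of Calude et al. [1]. This gives $e(n)=n^{O(1)}(n!)^2$, the best bound we are aware of. The hardness proof in [14] cannot settle the optimal exponent. It passes through games on finite words, where the subset construction gives $e(n)=O(2^n)$.

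Our contribution is to determine the optimal exponent up to a factor polynomial in $n$. We define a combinatorial quantity $w(n)$ and prove the following.

1. LSP can be solved, including a strategy for the winner, in time $2^{O(n^6w(n))}\cdot|G|^{O(1)}$ (Theorem 14).
2. No deterministic algorithm decides the winner in time $2^{O(w(n)/n^{10})}\cdot|G|^{O(1)}$, even over six letters (Theorem 13). No complexity assumption is needed.
3. We have $w(n)\le n!/(\ln 2)^n$, and $\gamma=\lim_n w(n)^{1/n}/n$ exists and lies between $0.524$ and $0.531$ (Proposition 5).

The exponent thus drops from about $(n!)^2$ to at most $(0.531n)^n$ for large $n$, and it cannot drop to $(0.524n)^n$. It is exponentially smaller than the roughly $(0.76n)^n$ states needed just to complement $A$ [19, 23]. We do not obtain a closed form for $\gamma$.

For the upper bound, we summarize a procedure by the sets of outcomes that refuter can enforce. The cost is governed by the number of such sets. We show that it suffices to consider sets that are downward closed in one of a few preorders with small antichains. Closing a set under such a preorder may add outcomes that are worse for refuter. The main step shows that she can compensate for this by changing the preorder during the play.

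For the lower bound, we turn an antichain in the same preorder into a register that is implemented by a Büchi automaton. A grammar can use this register to simulate an alternating Turing machine whose space is proportional to the size of the antichain.

**Related Work.** The closest work is [14], whose model we adopt. It builds on the summaries for finite games of Holík, Meyer, and Muskalla [10] and on the hardness result of Muscholl, Schwentick, and Segoufin [16]. Replacing a call by a predicted set of outcomes is Walukiewicz's idea [22]. The recently announced polynomial-time algorithms for parity games, see [4], leave the size of his finite game unchanged. We do not use them.

Rankings go back to Klarlund [11] and to Kupferman and Vardi [12], and tight rankings to Friedgut, Kupferman, and Vardi [7]. Doyen and Raskin [6] use antichains of rankings in the pointwise order. Doveri, Ganty, and Mazzocchi [5] use families of right-monotonic preorders for inclusion checking. Casares and Ohlmann [2] relate antichains to the memory of strategies. Our correctness proof borrows the ordering by age from [17, 18], lexicographic signatures from [21], and the cyclic inspection of ranks from [19]. The automaton in our lower bound follows Michel [15] and the full automata of Yan [23].

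## 2 ω-Context-Free Games

Let $G=(N,T,P,S)$ be a context-free grammar in which each non-terminal has a rule and belongs to prover ($N_\square$, he) or to refuter ($N_\bigcirc$, she). The size $|G|$ includes $|T|$. In the *finite game* from a sentential form $\eta$, the owner of the leftmost non-terminal rewrites it by a rule, until a terminal word is reached. This may go on forever.

The *ω-context-free game* is played in rounds, starting at $S$. In a round at $X$, the owner of $X$ selects a rule $X\to\eta Y$ with $Y\in N$, and the finite game from $\eta$ is played. If it ends in a word $u$, the round produces $u$ and the next round starts at $Y$. Let $A$ be a Büchi automaton over $T$ with state set $Q$, $|Q|=n$, and initial state $q_{\mathit{init}}$. Refuter wins if infinitely many rounds are completed and their words concatenate to an infinite word that $A$ rejects. Prover wins all other plays, including those in which no suitable rule exists. This is the game of [14], cut at the positions of shape $uX$.

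As in [14], we abstract words by *boxes*. The box $\rho_u$ of $u\in T^+$ is the graph on $Q$ with an edge $(p,q)$ whenever $A$ has a $u$-labeled path from $p$ to $q$. The edge is *marked* if some such path enters a final state. The box $\rho_\varepsilon=\mathrm{id}$ consists of unmarked loops and is kept distinct from all other boxes. The boxes of words form a monoid $\mathbb M$ with $\rho_u;\rho_{u'}=\rho_{uu'}$ and $|\mathbb M|\le 3^{n^2}+1$. For $B\subseteq Q$, let $\rho(B)$ be the set of successors of $B$ in $\rho$, and let $\rho^\bullet(B)$ be the set of successors along marked edges.

A *trace* of a sequence $\rho_0\rho_1\ldots$ is a sequence of states $q_0q_1\ldots$ with $q_0=q_{\mathit{init}}$ in which each $(q_s,q_{s+1})$ is an edge of $\rho_s$. It is *accepting* if infinitely many of these edges are marked. A sequence of boxes is *refuting* if it has no accepting trace and infinitely many of its boxes differ from $\mathrm{id}$. Refuter wins a play exactly if its rounds yield a refuting sequence.

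## 3 Antichains of Rankings

This section defines $w(n)$. Only the size of $Q$ matters here. The proofs are in Appendix A.

A *schedule* is an enumeration $\pi=(\pi_1,\ldots,\pi_k)$ of the odd numbers $1,3,\ldots,2k-1$, where $0\le k\le n$. A *ranking* for $\pi$ is a function $g:Q\to\{0,\ldots,2k\}$. It is *tight* if it attains every odd value in this range. We write $g^{<x}$ and $g^{\le x}$ for the sets of states with value below $x$ and at most $x$. For odd $x$, define
$$g\sqsubseteq_x h\iff g^{<x}\subseteq h^{<x}\text{ and }g^{\le x}\subseteq h^{\le x},\qquad\quad g\ll_x h\iff g^{\le x}\subseteq h^{<x}.$$

**Definition 1.** We write $g\preceq_\pi h$ if $g\sqsubseteq_{\pi_i}h$ for all $i$, or if there is $j$ with $g\ll_{\pi_j}h$ and $g\sqsubseteq_{\pi_i}h$ for all $i<j$. The number $w(n)$ is the maximal size of a $\preceq_\pi$-antichain of tight rankings on $n$ states, taken over all schedules $\pi$.

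The first case says that $g\ge h$ pointwise. In the second case, a strong inclusion at $\pi_j$ makes the rest of the schedule irrelevant.

**Example 2.** The tight rankings $g=(1,3,3,2)$ and $h=(0,1,3,4)$ are pointwise incomparable. Since $g\ll_1h$, we have $g\preceq_{(1,3)}h$. For the schedule $(3,1)$ they are incomparable.

To describe incomparability, call a state $q$ an *$x$-link* from $g$ to $h$ if $g(q)\le x\le h(q)$. The link is *strict* if $g(q)<h(q)$.

**Lemma 3.** *The relation $\preceq_\pi$ is a preorder. We have $g\not\preceq_\pi h$ if and only if, for some $i$, there are a strict $\pi_i$-link and, for each $j<i$, a $\pi_j$-link from $g$ to $h$.*

The algorithm will also meet rankings that are not tight.

**Lemma 4.** *A $\preceq_\pi$-antichain of arbitrary rankings on $n$ states has at most $(n+1)\,w(n+1)$ elements.*

**Proposition 5.**
1. *For $n\ge1$, we have $n\cdot w(n-1)\le w(n)\le 2n^3\cdot w(n-1)$. In particular, $w(n)\ge n!$.*
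2. *We have $w(n)\le n!/(\ln2)^n$.*
3. *The limit $\gamma=\lim_n w(n)^{1/n}/n$ exists, and $0.524<\gamma<0.531$.*

## 4 Liveness Synthesis

We first compute summaries that describe a single round. We then combine them into games on finite graphs. Proofs that are omitted here are in Appendix B.

### 4.1 From Context-Free Games to Downsets

Boxes act on rankings. An edge $(p,q)$ offers the value $g(p)$ to $q$, rounded down to an even number if the edge is marked. We let $(g\rho)(q)$ be the least value offered by an edge of $\rho$, or $2k$ if there is none. For odd $x<2k$, this means
$$(g\rho)^{\le x}=\rho(g^{\le x}),\qquad (g\rho)^{<x}=\rho(g^{<x})\cup\rho^\bullet(g^{\le x}).\tag{1}$$

A *view* $v=(\pi,f)$ consists of a schedule and a ranking for it. It preorders $\mathbb M$ by
$$\rho\preceq_v\tau\iff f\rho\preceq_\pi f\tau\ \text{ and }\ (\rho=\mathrm{id}\Leftrightarrow\tau=\mathrm{id}).$$
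A *$v$-downset* is a possibly empty subset of $\mathbb M$ that is downward closed under $\preceq_v$. Let $\mathcal D$ be the collection of the downsets of all views.

**Lemma 6.** *(1) If $\rho\preceq_v\tau$ and $a\in T$, then $\rho;\rho_a\preceq_v\tau;\rho_a$. (2) Given $\mathbb M$, the downsets of all views can be listed in time $2^{O(n^6w(n))}$.*

Fix a view $v$. The summary $\sigma_\alpha$ of a sentential form $\alpha$ is a monotonic function from $v$-downsets to $v$-downsets. We let $\sigma_\varepsilon$ be the identity and set
$$\sigma_a(D)=\{\rho\mid\rho;\rho_a\in D\},\qquad\sigma_{\alpha\beta}=\sigma_\alpha\circ\sigma_\beta.$$
Lemma 6(1) ensures that $\sigma_a(D)$ is a $v$-downset. The summaries of the non-terminals are the least solution of
$$\sigma_X(D)=\begin{cases}\bigcap_{X\to\eta}\sigma_\eta(D),&X\in N_\square,\\ \bigcup_{X\to\eta}\sigma_\eta(D),&X\in N_\bigcirc.\end{cases}$$

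**Strategies.** A set $D\subseteq\mathbb M$ is *enforceable* from $\eta$ if refuter can force the finite game from $\eta$ to end in a word whose box lies in $D$. The summaries decide this property.

**Proposition 7.** *Let $D$ be a $v$-downset.*
1. *If $\mathrm{id}\notin\sigma_\eta(D)$, prover has a strategy under which each play from $\eta$ is infinite or ends in a word $u$ with $\rho_u\notin D$.*
2. *If $\mathrm{id}\in\sigma_\eta(D)$, then $D$ is enforceable from $\eta$.*

*In both cases, a pushdown strategy can be read off the Kleene iteration for the equations.*

### 4.2 From Downsets to Finite Games

We define two games. Each restricts one of the players to predictions that can be expressed by downsets.

**Definition 8.** The games $\mathcal H_\bigcirc$ and $\mathcal H_\square$ start at $S$. In a round at $X$, the owner of $X$ selects a rule $X\to\eta Y$, and then a box is chosen.

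- In $\mathcal H_\bigcirc$, refuter names a set $D\in\mathcal D$ that is enforceable from $\eta$, and prover chooses a box in $D$.
- In $\mathcal H_\square$, prover names a set $D\in\mathcal D$ that is not enforceable from $\eta$, and refuter chooses a box in $\mathbb M\setminus D$.

The next round starts at $Y$. Refuter wins if the play is infinite and the chosen boxes form a refuting sequence.

The empty set is never enforceable, so prover is never stuck once a rule has been selected. To solve the games we use the following known results.

**Theorem 9** ([17]; [1, 24]). *(1) A Büchi automaton with $m$ states has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities. It can be constructed in time polynomial in this state bound and the alphabet size. (2) Parity games are positionally determined. With $V$ vertices and $d$ priorities, the winner and a positional winning strategy can be computed in time $V^{O(1)}d^{O(d)}$.*

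A Büchi automaton over $\mathbb M$ with $O(n)$ states recognizes the sequences that are not refuting. It guesses an accepting trace or a suffix $\mathrm{id}^\omega$. Taking the product with its determinization turns $\mathcal H_\bigcirc$ and $\mathcal H_\square$ into finite parity games. In particular, both games are determined.

**Lemma 10.** *A winning strategy for refuter in $\mathcal H_\bigcirc$, or for prover in $\mathcal H_\square$, yields a winning strategy for the same player in the ω-context-free game.*

*Proof.* The player simulates a play of $\mathcal H_\bigcirc$ or $\mathcal H_\square$ in which the rounds start with the same rules. When the given strategy names $D$, the player follows the strategy for $D$ from Proposition 7. If the round does not end, the player is prover and wins. Otherwise it produces a word whose box is a legal answer of the opponent, and the simulated play continues with this answer. The two plays have the same sequence of boxes. ∎

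The central step is that the two restrictions lead to the same winner.

**Proposition 11.** *If refuter wins $\mathcal H_\square$, then she wins $\mathcal H_\bigcirc$.*

*Proof.* Let $\theta$ be a winning strategy for refuter in $\mathcal H_\square$. A *history* is a finite play that conforms to $\theta$ and ends at the start of a round.

**Ranks.** For a history $t$, let $R_t$ be the set of states reachable from $q_{\mathit{init}}$ through the boxes of $t$. Form a graph on the pairs $(t,q)$ with $q\in R_t$. It has an edge from $(t,p)$ to $(t',q)$ if $t'$ extends $t$ by one round whose box has the edge $(p,q)$. Marks are inherited. Since $\theta$ is winning, no path contains infinitely many marked edges. We can therefore define ordinals by well-founded recursion:
$$r_t(p)=\sup\{r_{t'}(q)+1\mid\text{some path from }(t,p)\text{ to }(t',q)\text{ contains a marked edge}\}.$$
They do not increase along edges, and they decrease along marked edges. We call the values of $r_t$ the *ranks of $t$*. The notations $r_t^{<\alpha}$ and $r_t^{\le\alpha}$ denote subsets of $R_t$.

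**Playing a round.** In $\mathcal H_\bigcirc$, refuter maintains a history $t$ that ends at the current non-terminal. She also maintains a list $\alpha_1,\ldots,\alpha_k$ of all ranks of $t$, without repetitions. Initially $t$ has no rounds and $k=1$.

These data define a view $v=(\pi,f)$. Replace the ranks of $t$, in increasing order, by $1,3,\ldots,2k-1$. This turns the list into $\pi$ and turns $r_t$ into $f$, where $f(q)=2k$ for $q\notin R_t$.

If refuter has to select the rule $X\to\eta Y$, she follows $\theta$. If prover selects it, she copies his move to the history. Let $E$ be the set of all boxes with which $\theta$ would now answer some legal move of prover in $\mathcal H_\square$. She names the downward closure $D$ of $E$ under $\preceq_v$.

The set $D$ is enforceable. Otherwise prover could name it in $\mathcal H_\square$, and the answer of $\theta$ would lie in $E\setminus D=\emptyset$. Prover now chooses some $\rho\in D$. Refuter takes $\tau\in E$ with $\rho\preceq_v\tau$ and extends $t$ to a history $t'$ by a round with this rule and the box $\tau$.

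By (1) and the properties of ranks, every position $i$ of the list satisfies
$$(f\tau)^{\le\pi_i}\subseteq r_{t'}^{\le\alpha_i},\qquad(f\tau)^{<\pi_i}\subseteq r_{t'}^{<\alpha_i}.$$
Call $i$ *respected* if both inclusions hold with $\rho$ in place of $\tau$. Call it *undercut* if even $(f\rho)^{\le\pi_i}\subseteq r_{t'}^{<\alpha_i}$. Thus $f\rho\sqsubseteq_{\pi_i}f\tau$ makes $i$ respected, and $f\rho\ll_{\pi_i}f\tau$ makes it undercut.

The *break* $b$ of the round is the first undercut position, or $k+1$ if there is none. Since $f\rho\preceq_\pi f\tau$, all positions $i\le b$ of the list are respected. A position $i<b$ is respected and not undercut, so $\alpha_i$ is a rank of $t'$.

**Updating the list.** The list for $t'$ is built in three steps.

1. The entries $\alpha_1,\ldots,\alpha_{b-1}$ are kept.
2. Suppose $b\le k$, and the largest rank of $t'$ below $\alpha_b$ exists and is not among the kept entries. Then position $b$ is *lowered* to this rank.
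3. The remaining positions are *refilled* from left to right until all ranks of $t'$ are listed.

For the third step, each position $j\ge2$ has a pointer that advances cyclically through $1,\ldots,j-1$, by one step per refill of $j$. When the pointer is $i$, position $j$ receives the largest rank of $t'$ below the new entry $\alpha_i$, provided this rank exists and is not yet listed. In all other cases a refilled position receives any unlisted rank.

**The strategy wins.** Since $\theta$ is winning, the play is infinite and infinitely many of the boxes $\tau$ differ from $\mathrm{id}$. By the definition of $\preceq_v$, so do infinitely many of the boxes $\rho$. Assume that the boxes $\rho$ have an accepting trace $q_0q_1\ldots$. Let $t_s$ be the history before round $s$, and put $\xi_s=r_{t_s}(q_s)$ if $q_s\in R_{t_s}$. By (1), the list and the break of round $s$ have the following property.

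> (∗) If $i\le b$ and $\xi_s\le\alpha_i$, then $\xi_{s+1}$ is defined and $\xi_{s+1}\le\alpha_i$. The latter inequality is strict if $\xi_s<\alpha_i$, or $(q_s,q_{s+1})$ is marked, or $i=b$.

By induction, $\xi_s$ is always defined and at most the current $\alpha_1$. Indeed, in a round with break $1$, the ordinal $\xi_{s+1}$ is a rank below $\alpha_1$. Position $1$ is then lowered to a value of at least $\xi_{s+1}$. As position $1$ changes only by being lowered, the break equals $1$ only finitely often.

Let $j\ge2$ be the least break that occurs infinitely often. From some round on, $\alpha_1,\ldots,\alpha_{j-1}$ are constant. By (∗), the least of these entries that is at least $\xi_s$ never increases, so it eventually equals a fixed $\alpha_i$. After the next marked edge, (∗) gives for all later rounds:
$$\xi_s<\alpha_i,\quad\text{and none of }\alpha_1,\ldots,\alpha_{j-1}\text{ lies in the interval }[\xi_s,\alpha_i).\tag{2}$$
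In particular, the list keeps at least $j$ entries. Position $j$ is lowered or refilled in the rounds with break $j$ and is unchanged in the others. An ordinal cannot be lowered forever, so there are infinitely many refills.

One of these refills uses the pointer $i$. By (2), it establishes $\xi_s\le\alpha_j<\alpha_i$. By (∗), a round with break above $j$ preserves these inequalities. In a round with break $j$, we get $\xi_{s+1}<\alpha_j$. The largest new rank below $\alpha_j$ then lies in $[\xi_{s+1},\alpha_i)$, and by (2) it is not a kept entry. So position $j$ is lowered, and the inequalities are again preserved. Hence position $j$ is never refilled again, a contradiction. ∎

The ordinals occur only in this proof. The algorithm obtains its strategies from Theorem 9.

**Theorem 12.** *The ω-context-free game, $\mathcal H_\bigcirc$, and $\mathcal H_\square$ have the same winner.*

*Proof.* If refuter wins $\mathcal H_\square$, she wins the other two games by Proposition 11 and Lemma 10. Otherwise prover wins $\mathcal H_\square$, and hence the ω-context-free game. By Lemma 10 refuter then cannot win $\mathcal H_\bigcirc$, so prover wins it. ∎

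### 4.3 Complexity

We begin with the lower bound. Its proof in Appendix B.2 uses one fixed automaton for each $n$, and grammars of size $2^{O(n\log n)}$.

**Theorem 13.** *No deterministic algorithm decides the winner of ω-context-free games in time $2^{o(w(n-3))}\cdot|G|^{O(1)}$, even over an alphabet of six letters. In particular, none runs in time $2^{O(w(n)/n^{10})}\cdot|G|^{O(1)}$.*

The algorithm has four steps: (1) Compute $\mathbb M$ and $\mathcal D$. (2) Solve the equations for every view. (3) Build the parity games for $\mathcal H_\square$ and $\mathcal H_\bigcirc$. (4) Solve them and apply Lemma 10 to the winner.

**Theorem 14.** *Given a grammar $G$ and a Büchi automaton with $n$ states, the algorithm computes the winner of the ω-context-free game and a winning pushdown strategy in time*
$$2^{O(n^6w(n))}\cdot|G|^{O(1)}.$$

Proposition 5(3) turns the two theorems into a threshold.

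**Corollary 15.** *LSP is decidable in deterministic time $2^{(cn)^n}\cdot|G|^{O(1)}$ for every $c>\gamma$ and for no positive $c<\gamma$. In particular, $c=0.531$ is possible and $c=0.524$ is not.*

## A Details on Section 3

*Proof of Lemma 3.* Each $\sqsubseteq_x$ is a preorder that contains $\ll_x$. Composing $\ll_x$ with $\sqsubseteq_x$ on either side stays within $\ll_x$. Reflexivity of $\preceq_\pi$ is clear. For transitivity, regard the first case of Definition 1 as the index $j=k+1$. If $g\preceq_\pi h$ holds with index $j$ and $h\preceq_\pi h'$ with index $j'$, then $g\preceq_\pi h'$ holds with index $\min(j,j')$.

An $x$-link exists exactly if $g\ll_xh$ fails, and a strict one exists exactly if $g\sqsubseteq_xh$ fails. If $g\not\preceq_\pi h$, the least $i$ for which $g\sqsubseteq_{\pi_i}h$ fails has the stated property. Conversely, suppose $i$ has the property. The links exclude every index $j\le i$, and the strict link excludes every index $j>i$. ∎

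*Proof of Proposition 5(1).* We first prove
$$w(a+b+1)\ge\frac{(a+b+1)!}{a!\,b!}\,w(a)\,w(b).\tag{3}$$
Take maximum antichains of tight rankings on $a$ and on $b$ states, with schedules $\pi$ and $\pi'$, and let $k$ be the length of $\pi$. Consider a split $Q=L\uplus\{z\}\uplus R$ with $|L|=a$ and $|R|=b$. Identify $L$ and $R$ with the two domains in a fixed way. For members $g_1,g_2$ of the two antichains, define a tight ranking as $g_1$ on $L$, as $2k+1$ on $z$, and as $g_2+2k+2$ on $R$. The new schedule lists $2k+1$, then $\pi$, and then $\pi'$ shifted by $2k+2$.

We apply Lemma 3. Rankings with different splits have a strict $(2k+1)$-link, since inclusion between sets of equal size is equality. For equal splits, $z$ is a $(2k+1)$-link. If the rankings differ on $L$, the remaining links are found there. Otherwise tightness provides links for all of $\pi$, and the remaining links are found in $R$. This proves (3). With $b=0$ and $w(0)=1$, we obtain $w(n)\ge n\cdot w(n-1)$.

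For the other inequality, take an antichain of tight rankings on $n$ states for a schedule of length $k$. If $k=n$, it has at most $n!\le n\cdot w(n-1)$ elements. If $k<n$, every member $g$ has a state $z$ whose removal leaves it tight. Choose one such state per member, and classify the members by the triple $(z,g(z),|g^{<g(z)}|)$. There are at most $2n^3$ classes.

Within a class, $z$ is never a strict link, and it is an $x$-link only for $x=g(z)$. If this value is odd, the restrictions of any two members $g,h$ to $Q\setminus\{z\}$ satisfy $|g^{\le x}|>|g^{<x}|=|h^{<x}|$. So another $x$-link exists. By Lemma 3, the restrictions are pairwise incomparable, and the class has at most $w(n-1)$ members. ∎

*Proof of Lemma 4.* At most $w(n)\le w(n+1)$ members are tight. Classify the others by the least $j$ for which $\pi_j$ is not attained. This gives at most $n$ classes.

In class $j$, every $\pi_j$-link is strict. Hence for distinct members, the index $i$ in Lemma 3 can be chosen at most $j$. Add a new state with value $\pi_j$ to all members. Then apply the monotonic map $\{0,\ldots,2k\}\to\{0,\ldots,2j\}$ that sends $\pi_1,\ldots,\pi_j$ onto the odd numbers and all other values to even numbers. The resulting rankings are tight. Links at $\pi_1,\ldots,\pi_j$ are preserved, and so is their strictness. The rankings are therefore pairwise incomparable for the image of $(\pi_1,\ldots,\pi_j)$, and the class has at most $w(n+1)$ members. ∎

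*Proof of Proposition 5(2).* Let $F(m)$ be the number of ordered partitions of an $m$-element set, with $F(0)=1$. Splitting off the first block gives $F(m)=\sum_{i\ge1}\binom miF(m-i)$. Since $\sum_{i\ge1}(\ln2)^i/i!=1$, induction yields $F(m)\le m!/(\ln2)^m$. Splitting instead at the block that covers a position $c\in\{1,\ldots,m\}$ gives
$$F(m)=\sum_{0\le a<c\le b\le m}\frac{m!}{a!\,(b-a)!\,(m-b)!}\,F(a)\,F(m-b).\tag{4}$$

Let $\mathcal F$ be a non-empty antichain of tight rankings that agree on $g^{<x}$ and $g^{\le x}$ for all $x\in\{\pi_1,\ldots,\pi_j\}$. These $j$ values cut the remaining values into $j+1$ intervals. The states with values in one interval form a *gap*, and the gaps are the same for all members. We show by downward induction on $j$ that $|\mathcal F|\le\prod_UF(|U|)$, where $U$ ranges over the gaps. The case $j=0$ gives $w(n)\le F(n)$.

For $j=k$, we have $|\mathcal F|=1$. For $j<k$, let $U$ be the gap whose interval contains $x=\pi_{j+1}$, and let $m=|U|$. Let $\mathcal P$ be the set of pairs $(B,C)=(g^{<x}\cap U,\,g^{\le x}\cap U)$ with $g\in\mathcal F$. Tightness gives $B\subsetneq C$. Fixing a pair splits $U$ into the gaps $B$ and $U\setminus C$. By the induction hypothesis, it suffices to show
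$$\sum_{(B,C)\in\mathcal P}F(|B|)\,F(m-|C|)\le F(m).\tag{5}$$

Distinct pairs $(B,C),(B',C')\in\mathcal P$ never satisfy $C\subseteq B'$. Otherwise the corresponding rankings would be related by $\ll_x$, and hence by $\preceq_\pi$. Following Lubell [13], order $U$ uniformly at random. Call a pair *visible* if both of its sets are initial segments. A pair with sizes $a<b$ is visible with probability $a!\,(b-a)!\,(m-b)!/m!$. So the left side of (5) is the expected sum, over the visible pairs, of the terms in (4) for their sizes $(a,b)$.

For a fixed order, the intervals $\{a+1,\ldots,b\}$ of the visible pairs are distinct and pairwise intersecting. Hence they share a position $c$, and by (4) the sum is at most $F(m)$. ∎

*Proof of Proposition 5(3).* By (3), the sequence $n\mapsto w(n-1)/(n-1)!$ is supermultiplicative. By Fekete's lemma and Part (2), the limit $\lambda=\lim_n(w(n)/n!)^{1/n}$ exists and is at most $1/\ln2$. Stirling's formula gives $\gamma=\lambda/e<0.531$. Since $(0.524\,e)^4<4.12$, it remains to show $\lambda^4\ge4.12$.

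Let $n=4s+1$ and $k=2s+1$. Call the values $4i+1$ *primary* and the values $4i+3$ *secondary*. The schedule lists all primary values before all secondary ones. Consider the rankings whose sorted sequence of values has the following form.

- For $0\le i\le s$, position $4i+1$ holds the value $4i+1$.
- Of the three positions between $4i+1$ and $4i+5$, some number $l$ hold $4i+1$, and some number $r$ hold $4i+5$. The remaining $d=3-l-r\ge1$ positions hold values strictly in between, and the $\lceil d/2\rceil$-th of them holds $4i+3$.

These rankings are tight. A sorted sequence belongs to $n!/\prod_x n_x!$ rankings, where $n_x$ is the multiplicity of $x$. Summed over all choices, the $d$ intermediate positions contribute the weight $\mu_d$, where
$$\mu_1=1,\qquad \mu_2=1+\tfrac12,\qquad \mu_3=1+\tfrac12+\tfrac12+\tfrac16.$$
Put $\mu_d=0$ for $d\le0$. A primary value that extends $a$ positions to the left and $l$ positions to the right contributes $1/(a+l+1)!$. For $a,r\in\{0,1,2\}$, define
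$$Z_{a,r}=\sum_{l=0}^2\frac{\mu_{3-l-r}}{(a+l+1)!},\qquad\text{so that}\qquad Z=\begin{pmatrix}37/12&2&1\\11/8&11/12&1/2\\311/720&7/24&1/6\end{pmatrix}.$$
The number of rankings is $n!$ times the first entry of $Z^s(1,\frac12,\frac16)^\top$. The vector $y=(1,\,0.45,\,0.14)^\top$ satisfies $y\le(1,\frac12,\frac16)^\top$ and $Zy\ge4.12\,y$. So there are at least $n!\cdot4.12^s$ rankings.

Sum $|g^{<x}|+|g^{\le x}|$ once over the primary and once over the secondary values $x$. Both sums are at most $2n^2$. Hence at least a $(2n^2+1)^{-2}$ fraction of the rankings agree on both sums. We show that these form an antichain.

Let $g\preceq_\pi h$ be two of them. If both sorted sequences hold $x$ at a common position $c$, then $|g^{\le x}|\ge c>|h^{<x}|$, so $g\ll_xh$ fails. This applies to all primary values. Therefore $g\sqsubseteq_xh$ holds for all primary $x$, and equality of the sums makes these inclusions equalities. So $g$ and $h$ have the same numbers $l$ and $r$ everywhere. Each secondary value then occurs at a common position as well, and the same argument gives $g=h$.

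Thus $w(n)\ge n!\cdot4.12^s/(2n^2+1)^2$, which implies $\lambda^4\ge4.12$. ∎

## B Details on Section 4

### B.1 Details on Subsection 4.1

*Proof of Lemma 6.* (1) A ranking is determined by the sets $g^{<x}$ and $g^{\le x}$ for odd $x$. Equation (1) therefore gives $(g\rho)\tau=g(\rho;\tau)$. It also shows that applying a box preserves $\sqsubseteq_x$. If $g\ll_xh$, then
$$(g\rho)^{\le x}=\rho(g^{\le x})\subseteq\rho(h^{<x})\subseteq(h\rho)^{<x},$$
so $\ll_x$ is preserved as well. Hence applying $\rho_a$ preserves $\preceq_\pi$. Neither $\rho;\rho_a$ nor $\tau;\rho_a$ equals $\mathrm{id}$.

(2) There are $2^{O(n\log n)}$ views. A $v$-downset is the downward closure of a $\preceq_v$-antichain. Apart from $\mathrm{id}$, the members $\rho$ of such an antichain have pairwise incomparable rankings $f\rho$. By Lemma 4 and Proposition 5(1), it has at most $(n+1)w(n+1)+1=O(n^4w(n))$ members. As $|\mathbb M|=2^{O(n^2)}$, we can list all sets of at most this size and close them in time $2^{O(n^6w(n))}$.

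The size bound itself can be computed. For each schedule, a maximum antichain is found by bipartite matching, in time polynomial in the number of rankings [8]. So $w(n)$, together with a witnessing schedule and antichain, is computable in time $2^{O(n\log n)}$. ∎

*Proof of Proposition 7.* For a terminal word $u$, we have $\mathrm{id}\in\sigma_u(D)$ if and only if $\rho_u\in D$.

(1) At a position $uX\beta$, prover maintains $\mathrm{id}\notin\sigma_{uX\beta}(D)$, which means $\rho_u\notin\sigma_X(\sigma_\beta(D))$. By the equations, some rule preserves this if he owns $X$, and every rule does if refuter owns $X$. If the play ends in $u$, the invariant gives $\rho_u\notin D$.

(2) We use levels as in [10]. Let $\sigma^d_X$ be the $d$-th Kleene approximant, with $\sigma_X^0$ constantly empty. Give every non-terminal in $\eta$ a level at which the iteration has stabilized. When an occurrence of level $d$ is rewritten, the new occurrences get level $d-1$. Let $\hat\sigma_\beta$ be the composition along $\beta$ in which each occurrence uses the approximant of its level.

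At a position $uX\beta$ where $X$ has level $d$, refuter maintains $\rho_u\in\sigma^d_X(\hat\sigma_\beta(D))$. This forces $d>0$. Some rule preserves the invariant if she owns $X$, and every rule does otherwise. The derivation forest is finitely branching and has bounded depth, so the play ends. Its word $u$ satisfies $\rho_u\in D$.

To implement the strategies, keep $\rho_u$ in the control state. Annotate each pending symbol on the stack with the downset $\sigma_\beta(D)$ of the suffix $\beta$ behind it. For refuter, use $\hat\sigma_\beta(D)$ and also store the level. The next move and the new annotations depend only on $\rho_u$, the top of the stack, and the tables of approximants. ∎

### B.2 Details on Subsection 4.3

**A Register in a Büchi Automaton.** Let $m\ge2$ and $[m]=\{1,\ldots,m\}$. The automaton $A_m$ has the $m+2$ states $[m]\cup\{y,z\}$. The state $y$ is initial, and $z$ is the only final state. On every letter, $y$ has a loop and a transition to each state in $[m]$. The other transitions are as follows.

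| Letter | Transitions |
|---|---|
| $\mathsf r$ | the cyclic shift of $[m]$ |
| $\mathsf s$ | the permutation of $[m]$ that exchanges $1$ and $2$ |
| $\mathsf d$ | loops on $[m]\setminus\{1\}$ |
| $\mathsf c$ | loops on $[m]$, and $1\to2$ |
| $\mathsf e$ | loops on $[m]$, and $1\to z$ |
| $\mathsf f$ | loops on $[m]$, and $z\to2$ |

We describe boxes by their edges that start in $[m]$. Every permutation of $[m]$ is the box of a word over $\mathsf r,\mathsf s$ of length $m^{O(1)}$. We identify the permutation with this word. Conjugating $\mathsf d$ by a permutation gives a word that deletes the loop at any chosen state. Conjugating $\mathsf c$ or $\mathsf{ef}$ gives a word with all unmarked loops and one further edge between any two chosen states. This edge is unmarked for $\mathsf c$ and marked for $\mathsf{ef}$.

Fix an antichain $\mathcal F$ of $w(m)$ tight rankings on $[m]$, with schedule $\pi$ of length $k$. For $g\in\mathcal F$, let $\mathit{sat}_g$ concatenate the edge words for all pairs $p\ne q$ with $g(p)\ge g(q)$, using the marked version if $g(p)>g(q)$. This word is non-empty. Its box has the edge $(p,q)$ exactly if $g(p)\ge g(q)$, and the edge is marked exactly if $g(p)>g(q)$.

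By tightness, there is a permutation $\varphi_g$ with $g(\varphi_g(i))=2i-1$ for all $i\le k$. Let $\mathit{clear}$ delete the loops at $k+1,\ldots,m$. Define
$$\mathit{store}_g=\mathit{clear}\cdot\varphi_g\cdot\mathit{sat}_g,\qquad\mathit{test}_h=\mathit{sat}_h\cdot\varphi_h^{-1}\cdot\mathit{clear}.$$
For $g,h\in\mathcal F$, we call $\mathit{store}_g\mathit{test}_h$ a *block*. It is a *mismatch* if $g\ne h$.

**Lemma 16.** *$A_m$ accepts an infinite concatenation of blocks if and only if infinitely many of them are mismatches.*

*Proof.* Starting from $[m]$, a block only has edges $(i,i')$ with $i,i'\in[k]$. Such an edge exists exactly if some $q$ satisfies $g(q)\le2i-1$ and $2i'-1\le h(q)$. It is marked exactly if $q$ can be chosen to make one of the inequalities strict. In particular, there is a loop at $i$ exactly if there is a $(2i-1)$-link from $g$ to $h$. The loop is marked exactly if there is a strict such link.

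If $g=h$, then every edge satisfies $i'\le i$ and every marked edge satisfies $i'<i$. An accepting run has to leave $y$ and cannot return. So there is no accepting run if there are only finitely many mismatches.

Assume there are infinitely many mismatches. For each of them, fix an index as in Lemma 3. Let $i$ be the least index that is fixed infinitely often. From some point on, every mismatch has a loop at the state $(\pi_i+1)/2$, and infinitely many of these loops are marked. By tightness, the other blocks have this loop too. An accepting run waits in $y$ until that point and then follows the loops. ∎

*Proof of Theorem 13.* By the time hierarchy theorem [9], some language $L$ is decidable in time $2^{O(\ell)}$ but not in time $2^{o(\ell)}$, where $\ell$ is the input length. Since $\mathsf{ASPACE}(\ell)=\mathsf{DTIME}(2^{O(\ell)})$ [3], it is accepted by an alternating Turing machine in linear space. By tape compression, we may assume that the machine has one tape with alphabet $\Gamma$ and uses only the $\ell$ input cells, whose ends are tagged. An attempt to leave these cells keeps the head in place. Every non-halting state has a transition on every symbol. The input is accepted exactly if the existential player can force an accepting state.

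Let $a_1\ldots a_\ell$ be the initial tape. Choose the least $m$ with $w(m)\ge\ell|\Gamma|+2$. Identify the pairs $(i,a)\in[\ell]\times\Gamma$ and two further values $\mathit{ok},\mathit{fail}$ with distinct members of $\mathcal F$. We call them *register values*.

The grammar uses the standard idea of logging the computation on the stack. A non-terminal $W_{i,a}$ records that $a$ was written to cell $i$. With $c_0$ the initial machine state, the rules are
$$\begin{aligned}
S&\to\langle c_0,1\rangle\,W_{1,a_1}\cdots W_{\ell,a_\ell}\,\mathit{test}_{\mathit{ok}}\,S,\\
\langle c,i\rangle&\to\mathit{store}_{\mathit{ok}}&&\text{if }c\text{ accepts},\\
\langle c,i\rangle&\to\mathit{store}_{\mathit{fail}}&&\text{if }c\text{ rejects},\\
\langle c,i\rangle&\to\langle c,i,a\rangle&&\text{for non-halting }c\text{ and }a\in\Gamma,\\
\langle c,i,a\rangle&\to\mathit{store}_{(i,a)}\ \mid\ [c,i,a],\\
[c,i,a]&\to\langle c',i'\rangle\,W_{i,a'}&&\text{for each transition from }(c,a),\\
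W_{i,a}&\to\mathit{test}_h\,\mathit{store}_{h'}&&\text{for each register value }h.
\end{aligned}$$
In the sixth line, the transition writes $a'$, enters $c'$, and moves the head from $i$ to $i'$. In the last line, $h'=\mathit{ok}$ if $h=(i,a)$, and $h'=\mathit{fail}$ if $h=(i,b)$ with $b\ne a$. Otherwise $h'=h$. Prover owns the non-terminals $\langle c,i,a\rangle$, and the non-terminals $[c,i,a]$ with universal $c$. Refuter owns the rest.

In each step, refuter claims the scanned symbol. Prover either lets the simulation continue or challenges the claim by storing it. After a challenge or a halting state, the log is processed from the newest entry to the oldest. A completed round produces a non-empty sequence of blocks. It can be free of mismatches only if refuter always tests the value stored last. If she does so, the value reaching the final $\mathit{test}_{\mathit{ok}}$ is $\mathit{ok}$ exactly if the simulation accepted or the challenged claim agrees with the newest log entry for its cell.

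If the input is in $L$, refuter makes true claims, follows a winning strategy of the existential player, and always tests the value stored last. Every round ends and contains no mismatch. She wins by Lemma 16.

If the input is not in $L$, prover challenges the first false claim of each round. Until then he follows a strategy of the universal player that avoids the accepting states. Either some round does not end, or every round contains a mismatch. He wins in both cases.

By the choice of $m$, we have $(m-1)!\le w(m-1)=O(\ell)$, so $2^{O(m\log m)}=\ell^{O(1)}$. As in the proof of Lemma 6, $m$ and $\mathcal F$ can be computed within this time. Hence the game is constructed in time polynomial in $\ell$. Its automaton has $n=m+2$ states, where $w(n-3)=O(\ell)$ and $n\to\infty$ with $\ell$. An algorithm with running time $2^{o(w(n-3))}|G|^{O(1)}$ would decide $L$ in time $2^{o(\ell)}$, a contradiction.

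The second claim follows from $w(n)\le8n^9\,w(n-3)$, which holds by Proposition 5(1). ∎

*Proof of Theorem 14.* Correctness follows from Proposition 7, Lemma 10, and Theorem 12. We bound the time of each step, writing $K=2^{O(n^6w(n))}$.

1. The monoid is the closure of the boxes of the letters and $\mathrm{id}$ under composition. It is computed in time $2^{O(n^2)}|G|^{O(1)}$. Lemma 6 lists the downsets in time $K$.
2. For one view, the table of summaries has at most $|N|\cdot|\mathcal D|$ entries, and each entry can grow at most $|\mathbb M|$ times. One Kleene step takes time polynomial in $|G|$, $|\mathcal D|$, and $|\mathbb M|$. All approximants for all views are therefore computed in time $(K|G|)^{O(1)}$. They determine which downsets are enforceable for each rule.
3. A position of $\mathcal H_\bigcirc$ or $\mathcal H_\square$ consists of a non-terminal or a rule, possibly together with a downset or a box. The parity automaton has $2^{O(n\log n)}$ states. So the parity games have size $(K|G|)^{O(1)}$ and $O(n)$ priorities.
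4. By Theorem 9(2), they are solved in time $(K|G|)^{O(1)}\cdot n^{O(n)}$.

The winner's pushdown strategy keeps the current vertex of the parity game in its control state and plays each round as in Proposition 7. It is represented by the positional strategy and the tables of approximants. The total time is $(K|G|)^{O(1)}=2^{O(n^6w(n))}\cdot|G|^{O(1)}$. ∎
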